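# Kernel Selection with the KARE: Spurious Minima and a √N Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel Alignment Risk Estimator (KARE) of Jacot, Şimşek, Spadaro, Hongler and Gabriel approximates the risk of Kernel Ridge Regression for a given kernel and ridge. They propose to select kernels by minimizing it. We show that this fails for the family in their own selection experiment, the RBF kernel with free lengthscale and ridge. Take $N$ i.i.d. inputs from a generic density on an interval, any nonzero Lipschitz target, and Gaussian noise. With probability tending to one, the minimum of the KARE is at most $N^{-1/3}$ and the selected predictor has excess risk bounded away from zero.

We then determine how many candidates the KARE can compare. For every kernel, its minimum over the ridge falls below a fixed fraction of the noise variance with probability $O(N^{-1/2})$, and we find the optimal constant. For RBF kernels that are not too narrow, selection among $o(\sqrt N)$ lengthscales is consistent in measure, while selection among $\omega(\sqrt N)$ lengthscales can have risk $e^{cN}$. The failure comes from the last eigenvector of the Gram matrix, which travels along the sample as the lengthscale varies.

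## 1 Introduction

Kernel Ridge Regression (KRR) fits labels $y\in\mathbb R^N$ at inputs $X=(x_1,\dots,x_N)$ by
$$\hat f_{K,\lambda}(x)=\tfrac1N K(x,X)\big(\tfrac1N G+\lambda I\big)^{-1}y,\qquad G=K(X,X).$$
Jacot, Şimşek, Spadaro, Hongler and Gabriel [1] estimate its risk from the training data by the KARE,
$$\rho(K,\lambda)=\frac{\frac1N\,y^T(\frac1NG+\lambda I)^{-2}y}{\big(\frac1N\operatorname{Tr}(\frac1NG+\lambda I)^{-1}\big)^2}.$$
This is also the generalized cross-validation (GCV) criterion [2].

The theorems of [1] concern one kernel and one ridge. The application proposed there is to minimize $\rho$ over both, and Figure 3 of [1] does so for the lengthscale and ridge of the RBF kernel. Later work has made the guarantees uniform in the ridge, in some settings down to $\lambda=0$ [4, 6]. We ask how far they can be made uniform in the kernel as well.

### 1.1 Contributions

Let $\epsilon^2$ be the noise variance, which is a lower bound on the risk of every predictor.

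1. **The lengthscale creates spurious minima.** For an open dense set of input densities on an interval and every Lipschitz target, the KARE of the RBF family has infimum at most $N^{-1/3}$ with probability tending to one (Theorem 2). With one lengthscale per coordinate, this carries over to every dimension (Corollary 3).

2. **Minimizing the KARE is inconsistent.** For a nonzero target, the minimizer over all lengthscales and ridges has excess risk bounded below. If narrow kernels are excluded, its risk is exponentially large (Theorem 4).

3. **A single kernel rarely has such a minimum.** For any kernel, design and target, and $0<u<1$,
$$\mathbb P\Big(\inf_{\lambda>0}\rho\le u\epsilon^2\Big)\le(1+o(1))\sqrt{\frac{2u}{\pi(1-u)N}}.$$
The constant is optimal (Theorem 5).

4. **The threshold is $\sqrt N$ lengthscales.** With narrow kernels excluded, selection from a grid of size $o(\sqrt N)$ that contains a fixed lengthscale is consistent in measure. For every size $\omega(\sqrt N)$, some grid chosen without the labels fails. A ridge floor $e^{-o(N)}$ restores consistency for any number of lengthscales (Theorem 6 and Corollary 7).

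### 1.2 Related Works

For a fixed kernel, Li [3] proved asymptotic optimality of GCV under a condition on the eigenvalues. Out-of-sample guarantees for random designs are given in [4, 5, 6, 7]. The closest to our setting is that of Misiakiewicz and Saeed [6], which is non-asymptotic and uniform over a range of ridges that includes zero. These results fix the kernel. Schwab, Kelly, Malamud and Xu [8] train kernels by minimizing the KARE at a fixed ridge, and leave guarantees for KARE-based training open.

It is well known that GCV occasionally selects a near-interpolant. Wahba and Wang [9] bound the probability of a minimum at $\lambda=0$ in spline smoothing, and their bound decays exponentially in $N$. We find that the worst case over kernels is of order $N^{-1/2}$, and that one additional tuning parameter raises the probability to one. Leeb [10] shows that GCV can compare very many least squares models when their dimensions stay away from $N$. Lengthscale estimation by likelihood and leave-one-out criteria, for noiseless data, is studied in [11, 12].

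Barthelmé and Usevich [13] describe the eigenvectors of the RBF Gram matrix in the flat limit, where $N$ is fixed and the lengthscale tends to infinity. We need a regime in which the lengthscale shrinks with $N$, and we reach it through the Harish-Chandra–Itzykson–Zuber (HCIZ) formula [14, 15].

Fitting the noise is expected to be harmful in fixed dimension. See [16] for the Laplace kernel, and [17] for the RBF kernel under a universality ansatz. We need auxiliary statements of this kind that hold simultaneously for all lengthscales and all approximate fits, and we prove them in Section A.4. One follows the idea behind the instability theorem of [18]. The other uses Voorhoeve's method for exponential sums [19].

### 1.3 Outline

Section 2 gives the setting. Section 3 states the results on spurious minima, and Section 4 those on the number of candidates. The proofs are in the Appendix.

## 2 Setup

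The inputs $x_i$ are i.i.d. from a law $\sigma$ on $[0,1]$ whose density is bounded above and below by positive constants. The labels are $y_i=f^*(x_i)+\epsilon e_i$, where $f^*$ is Lipschitz, $\epsilon>0$, and the $e_i$ are independent standard Gaussians, independent of the inputs. The triple $(\sigma,f^*,\epsilon)$ does not depend on $N$. We write *w.h.p.* for "with probability tending to one".

### 2.1 Training Error, Risk and Selection

The training error and the risk of a function $g$ are
$$\hat R(g)=\tfrac1N\|g(X)-y\|^2,\qquad R(g)=\epsilon^2+\|g-f^*\|_{L^2(\sigma)}^2 .$$
With $H=\frac1NG(\frac1NG+\lambda I)^{-1}$, we have
$$\rho(K,\lambda)=\frac{\hat R(\hat f_{K,\lambda})}{(1-\operatorname{Tr}H/N)^2}\ \ge\ \hat R(\hat f_{K,\lambda}).\tag{1}$$
As in [1], the RBF kernel is $K_\ell(x,x')=\exp(-(x-x')^2/\ell)$. We write $\rho(\ell,\lambda)$ for its KARE.

**Definition.** *KARE selection* over a set $\Theta$ of pairs $(\ell,\lambda)$ is any measurable choice of a pair in $\Theta$ with $\rho\le\inf_\Theta\rho+1/N$. Its predictor is denoted $\hat f$. A *grid* is a finite set of lengthscales that may depend on the inputs but not on the labels.

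We call $\hat f$ *consistent in measure* if $\int\min(1,|\hat f-f^*|)\,d\sigma\to0$ in probability. In that case $\hat f$, clipped at any fixed level above $\|f^*\|_\infty$, has risk tending to $\epsilon^2$.

### 2.2 Genericity Assumption

Let $m$ be the mean of $\sigma$, and let $U(x)=-\int\log|x-s|\,\sigma(ds)$ be its logarithmic potential. The function $U$ is continuous.

**Assumption A.** The potential $U$ has a unique maximizer $a$ on $[0,1]$. This point is interior, $U$ is $C^2$ near it with $U''(a)<0$, and $a\ne m$.

**Proposition 1.** *Assumption A holds for every density $1+b(2x-1)$ with $0<|b|<1$. It holds on an open dense subset of the positive $C^2$ densities.*

The assumption excludes symmetric laws, including the uniform law. The Gaussian universality assumption of [1] is not needed.

## 3 Spurious Minima of the KARE

### 3.1 The minimum over the lengthscale

One octave of lengthscales is enough. Let $\mathcal L_N=[N^{-4/5},2N^{-4/5}]$.

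**Theorem 2.** *Suppose Assumption A holds.*

*(a) W.h.p., $\inf_{\ell\in\mathcal L_N,\ \lambda>0}\rho(\ell,\lambda)\le N^{-1/3}$. This remains true if $\ell$ is restricted to $N^3$ equally spaced points spanning $\mathcal L_N$.*

*(b) If $M/\sqrt N\to\infty$, there is a grid $\mathcal L\subset\mathcal L_N$ of at most $M$ points such that $\inf_{\ell\in\mathcal L,\ \lambda>0}\rho(\ell,\lambda)\to0$ in probability.*

*Idea of the proof* (see Sections A.2 and A.3). Let $v$ be the eigenvector of $G$ for its smallest eigenvalue. Throughout $\mathcal L_N$, the matrix $G^{-1}$ is so close to rank one that
$$\lim_{\lambda\to0}\rho(\ell,\lambda)\le N\langle v,y\rangle^2+o(1).$$
For a given $\ell$, the right side is typically of order $N$. However, $v$ is localized near the maximizer of
$$U(x)+\frac{(x-m)^2}{N\ell}.$$
Since $a\ne m$, this point moves with $\ell$, and $v$ visits many disjoint groups of inputs. The continuous function $\ell\mapsto\langle v,y\rangle$ therefore takes many independent signs, so it has a zero.

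**Corollary 3.** *Let the inputs lie in $[0,1]^d$, with a first coordinate whose law is as in Section 2 and satisfies Assumption A. Let $f^*$ be bounded, with $\mathbb E[f^*(x)\mid x^{(1)}]$ Lipschitz. W.h.p., the infimum of the KARE over all ridges and all kernels $\exp(-\sum_k(x^{(k)}-x'^{(k)})^2/\ell_k)$ is at most $N^{-1/3}$.*

### 3.2 Risk of the selected predictor

**Theorem 4.** *Suppose Assumption A holds.*

*(a) If $f^*\not\equiv0$, there is $c>0$ such that KARE selection over all $\ell,\lambda>0$ satisfies $R(\hat f)\ge\epsilon^2+c$ w.h.p.*

*(b) Let $\beta\in[4/5,1)$, and let $\mathcal L\subset[N^{-\beta},\infty)$ contain one of the sets of lengthscales in Theorem 2. There is $c>0$ such that KARE selection over $\mathcal L\times(0,\infty)$ satisfies, w.h.p.,*
$$\sigma\big(|\hat f|>e^{cN}\big)\ge c,\qquad R(\hat f)\ge e^{cN}.$$

In (b) the predictor is wrong on a fixed fraction of the input space, so clipping does not repair it.

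## 4 How Many Kernels the KARE Can Compare

### 4.1 A bound for every kernel

The next result makes no assumption on the kernel, the dimension or the design. It covers point evaluations as well as the Gaussian observations of [1].

**Theorem 5.** *Let $G$ be positive semidefinite and $y=\mathbf f+\epsilon\mathbf e$, where $\mathbf e\sim\mathcal N(0,I_N)$ is independent of $(G,\mathbf f)$. For fixed $u\in(0,1)$,*
$$\sup_{G,\mathbf f}\ \mathbb P\Big(\inf_{\lambda>0}\rho\le u\epsilon^2\Big)=(1+o(1))\sqrt{\frac{2u}{\pi(1-u)N}} .$$

By a union bound, w.h.p. no member of a family of $o(\sqrt N)$ kernels reports a risk below $u\epsilon^2$. The grid size in Theorem 2(b) is therefore optimal, even among arbitrary families of kernels.

**Remark.** Exactly Gaussian observations do not raise this threshold. In the model of [1], take $M$ kernels that project onto mutually orthogonal spaces of dimension $N-1$, all orthogonal to $f^*$. Their Gram matrices have independent uniform null vectors $v_j$, and $\rho\to N\langle v_j,y\rangle^2$ as $\lambda\to0$. The smallest of these values tends to zero when $M/\sqrt N\to\infty$.

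### 4.2 Consistency below the threshold

**Theorem 6.** *Fix $\beta\in(0,1)$ and $\ell_0>0$, and let $\ell_0\in\mathcal L\subset[N^{-\beta},\infty)$. KARE selection is consistent in measure in each of the following cases:*

*(i) over $\mathcal L\times(0,\infty)$, if $\mathcal L$ is a grid of at most $M=o(\sqrt N)$ points;*

*(ii) over $\mathcal L\times[\lambda_N,\infty)$ for arbitrary $\mathcal L$, if $\lambda_N\to0$ and $\log(1/\lambda_N)=o(N)$.*

Assumption A is not needed here. Together with Theorem 4(b), this locates the threshold.

**Corollary 7.** *Suppose Assumption A holds and fix $\beta\in[4/5,1)$. Consider grids in $[N^{-\beta},\infty)$ that contain $\ell_0$ and have at most $M$ points, with all ridges allowed.*

- *If $M/\sqrt N\to0$, KARE selection is consistent in measure for every such grid.*
- *If $M/\sqrt N\to\infty$, there is such a grid for which it is not, and for which $R(\hat f)\ge e^{cN}$ w.h.p.*

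**Remark.** By Theorem 6(ii), the failure in this range of lengthscales requires exponentially small ridges. Richer families fail at polynomial ridges, for a simpler reason. Consider the kernels $\exp(-(x-x')^TA(x-x'))$ with $A\succeq0$, any input density in dimension $d\ge2$, and bounded $f^*$. W.h.p. two labels satisfy $|y_i-y_j|\le N^{-1}\log N$. Take $A=s\,ww^T$, where $w$ is orthogonal to $x_i-x_j$ and to the difference of no other pair. As $s\to\infty$, $G$ tends to the identity with one $2\times2$ block of ones. In this limit
$$\rho\le \tfrac N2(y_i-y_j)^2+N^3\lambda^2\|y\|^2,$$
which tends to zero when $\lambda=o(N^{-2})$.

## 5 Conclusion

The accuracy of the KARE for individual kernels does not extend to its minimizer, even over the one-parameter RBF family. When all ridges are allowed, the KARE can compare $o(\sqrt N)$ lengthscales and in general no more. This is compatible with the theorems of [1], whose risk bounds are informative for $\lambda\gg N^{-1/2}$, and with their experiments, which use a small grid and a ridge floor.

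Three cases remain open: symmetric input laws, the isotropic RBF kernel in dimension at least two, and the exact threshold for equally spaced grids, which we only place between $\sqrt N$ and $N^3$.

## Appendix: Proofs

The Appendix has three parts.

1. Sections A.1–A.3 analyze the inverse Gram matrix and prove Theorem 2 and Corollary 3.
2. Sections A.4–A.6 prove Theorems 4, 5 and 6.
3. Section A.7 contains two technical lemmas and the proof of Proposition 1.

Throughout, $N$ is large. Constants $c,C>0$ may depend on $\sigma,f^*,\epsilon,\beta$ and may change from line to line.

### A.1 Objects of Interest

We write $t=1/\ell$ and $K(x,x')=e^{-t(x-x')^2}$. Every KRR predictor lies in $\mathcal V_t=\operatorname{span}\{K(\cdot,x_i)\}$. We use two published facts.

**The RKHS** [20]. The reproducing kernel Hilbert space $\mathcal H_t$ of $K$ consists of the entire functions, real on $\mathbb R$, with finite norm
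$$\|g\|_t^2=\frac{2t}\pi\int_{\mathbb C}|g(z)|^2e^{-4t(\operatorname{Im}z)^2}\,dA(z).\tag{2}$$

**The HCIZ formula** [14, 15]. Let $V$ be Haar distributed on the unitary group of size $n$, and let $\Delta$ be the Vandermonde determinant. For $\xi,\eta\in\mathbb C^n$,
$$\det\big(K(\xi_k,\eta_l)\big)_{k,l}=c_{n,t}\,\Delta(\xi)\Delta(\eta)\,J(\xi,\eta),\qquad J(\xi,\eta)=\mathbb E\,e^{-t\sum_{k,l}|V_{kl}|^2(\xi_k-\eta_l)^2},\tag{3}$$
where $c_{n,t}=(2t)^{n(n-1)/2}/\prod_{k<n}k!$. This is the usual formula for $\det(e^{2t\xi_k\eta_l})$, rewritten using the fact that $(|V_{kl}|^2)$ is doubly stochastic.

The main objects are
$$P=G^{-1},\qquad S=\frac{P}{\operatorname{Tr}P},\qquad w_i=\prod_{j\ne i}\frac1{x_i-x_j}.$$
The KARE at zero ridge is
$$\lim_{\lambda\to0}\rho(1/t,\lambda)=N\|S(t)y\|^2.\tag{4}$$

W.h.p. the inputs have the following properties, which we assume from now on. They are distinct. Their mean $\bar x$ is within $N^{-1/2}\log N$ of $m$. Every subinterval of $[0,1]$ of length $N^{-1/2}$ contains between $1$ and $C\sqrt N$ of them. Finally,
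$$\max_i\big|\log|w_i|-NU(x_i)\big|\le\sqrt N\log N.\tag{5}$$
For (5), note that given $x_i$, $\log|w_i|$ is a sum of $N-1$ i.i.d. variables with mean $U(x_i)$. They have uniformly exponential tails because the density is bounded. Bernstein's inequality and a union bound apply.

### A.2 The Inverse Gram Matrix

Both lemmas in this section hold for any distinct inputs in $[0,1]$.

**Lemma 8.** *For all $t>0$ we have $\|\partial_tS\|\le N$, and for all $i,j$,*
$$\left|\log\frac{S_{ii}}{S_{jj}}-2\log\frac{|w_i|}{|w_j|}-\frac{2tN}{N-1}\big[(x_i-\bar x)^2-(x_j-\bar x)^2\big]\right|\le\frac{8t^2}{N-1}|x_i-x_j|.$$

*Proof.* Let $n=N-1$, and let $X_{-i}$ be the inputs without $x_i$. Cramer's rule and (3) give
$$S_{ij}=\frac{w_iw_j\,J(X_{-i},X_{-j})}{\sum_kw_k^2\,J(X_{-k},X_{-k})}.\tag{6}$$
For arguments in $[0,1]^n$ we have $\partial_t\log J\in[-N,0]$. Hence $|\partial_tS_{ij}|\le N|S_{ij}|$, and $\|\partial_tS\|\le N\|S\|_F\le N$.

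Let $\xi,\eta\in[0,1]^n$, $\Xi=\operatorname{diag}(\xi)$ and $B=V\operatorname{diag}(\eta)V^*$. Let $\mathbb E^*$ be the expectation under Haar measure reweighted by $e^{2t\operatorname{Tr}(\Xi B)}$ and normalized. Then
$$\partial_{\xi_k}\log J=-2t\,(\xi_k-\mathbb E^*B_{kk}).$$

We estimate $\mathbb E^*B_{kk}$ by the standard Schwinger–Dyson argument. By Haar invariance, the derivative of an entire function of $B$ in the direction $[A,B]$ has Haar mean zero when $A$ is anti-Hermitian. By complex linearity this holds for every $A$. Apply it to $B_{kl}e^{2t\operatorname{Tr}(\Xi B)}$, with $A$ the matrix unit at $(k,l)$:
$$\mathbb E^*[B_{kk}-B_{ll}]=2t(\xi_k-\xi_l)\,\mathbb E^*|B_{kl}|^2.$$
Sum over $l$. Since $\operatorname{Tr}B=n\bar\eta$ and $\sum_l|B_{kl}|^2\le1$, we obtain $|\mathbb E^*B_{kk}-\bar\eta|\le2t/n$.

Because $J(\xi,\eta)=J(\eta,\xi)$, the symmetric function
$$\Psi(\xi)=\log J(\xi,\xi)+2t\sum_k(\xi_k-\bar\xi)^2$$
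satisfies $|\partial_k\Psi|=4t\,|\mathbb E^*B_{kk}-\bar\xi|\le8t^2/n$. Up to order, $X_{-i}$ and $X_{-j}$ differ in one coordinate, so
$$|\Psi(X_{-i})-\Psi(X_{-j})|\le8t^2|x_i-x_j|/n.$$
The centered sum of squares of $X_{-i}$ is that of $X$ minus $\frac N{N-1}(x_i-\bar x)^2$. Substituting into (6) gives the claim. ∎

The next lemma shows that $S$ is nearly of rank one whenever its diagonal is localized.

**Lemma 9.** *If $N-2\ge72t$, then for every $i$,*
$$1-\|S\|\le\frac{64t}{N-2}\sum_jS_{jj}(x_j-x_i)^2.$$

*Proof.* We first show that if $h\in\mathcal H_t$ has $n\ge72t$ zeros in $[0,1]$, and $b\in[0,1]$, then
$$\|h\|_t^2\le\frac{64t}n\,\|(z-b)h\|_t^2.\tag{7}$$
Put $F(z)=e^{tz^2}h(z+b)$. By (2), $\|h\|_t^2$ is the integral of $|F|^2$ against the probability measure $\frac{2t}\pi e^{-2t|z|^2}dA$.

Let $\mathcal M(r)$ be the mean of $|F|^2$ on the circle $|z|=r$, and let $r_0=\sqrt{n/(2t)}\ge6$. For any entire function, such means increase with the radius. Apply this to $F$ divided by the monic polynomial that vanishes at the $n$ given zeros, which lie in $[-1,1]$. For $r\le r_0/4$ this gives
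$$\mathcal M(r)\le\Big(\frac{r_0/4+1}{r_0-1}\Big)^{2n}\mathcal M(r_0)\le4^{-n}\mathcal M(r_0).$$
The region $|z|\ge r_0$ contributes at least $e^{-n}\mathcal M(r_0)$ to $\|h\|_t^2$. So at least half of $\|h\|_t^2$ comes from $|z|\ge r_0/4$, which proves (7).

Now let $L_j=\sum_kP_{jk}K(\cdot,x_k)$. Then $L_j(x_k)=\delta_{jk}$ and $\langle L_i,L_j\rangle_t=P_{ij}$. For $j\ne i$, the function $h=L_j/(z-x_i)$ lies in $\mathcal H_t$ and has $N-2$ zeros in $[0,1]$. The function
$$(z-x_j)h=L_j+(x_i-x_j)h$$
vanishes at every input other than $x_i$. Its orthogonal projection onto $\mathcal V_t$ is therefore a multiple of $L_i$. By (7),
$$P_{jj}-\frac{P_{ij}^2}{P_{ii}}=\operatorname{dist}(L_j,\mathbb RL_i)^2\le(x_i-x_j)^2\|h\|_t^2\le\frac{64t}{N-2}(x_i-x_j)^2P_{jj}.$$
Sum over $j$, use $(P^2)_{ii}\le\|P\|P_{ii}$, and divide by $\operatorname{Tr}P$. ∎

### A.3 Motion of the Last Eigenvector

In this section
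$$T=N^{4/5},\qquad t\in[T/2,T],\qquad r_N=N^{-1/4}\log N.$$
Let $\Phi_\tau(x)=U(x)+\tau(x-m)^2$. By Assumption A, for small $\tau$ this function has a unique maximizer $a_\tau$, and
$$\Phi_\tau(a_\tau)-\Phi_\tau(x)\ge c(x-a_\tau)^2\qquad\text{on }[0,1].$$
By the implicit function theorem, $a_\tau$ is $C^1$ in $\tau$, with derivative $-2(a-m)/U''(a)\ne0$ at $\tau=0$. So $a(t):=a_{t/N}$ is continuous and strictly monotone, and it travels a distance at least $cN^{-1/5}$ as $t$ crosses $[T/2,T]$.

Decompose
$$S=(1-\kappa)vv^T+Q,\qquad\kappa=1-\|S\|,$$
where $v$ is a unit top eigenvector of $S$. Thus $Q\succeq0$, $Qv=0$ and $\operatorname{Tr}Q=\kappa$. Let $\tilde v(t)$ be the restriction of $v(t)$ to $\{i:|x_i-a(t)|<r_N\}$, normalized to unit length.

**Proposition 10.** *One can choose $v(t)$ to be $2N$-Lipschitz in $t$ and to depend only on the inputs. For all $t\in[T/2,T]$,*
$$\kappa\le CN^{-7/10}\log^2N,\qquad\|v-\tilde v\|\le e^{-\sqrt N/3},\qquad|\langle\tilde v,f^*(X)\rangle|\le CN^{-1/6}.$$
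*Moreover, w.h.p., for all such $t$ simultaneously,*
$$\lim_{\lambda\to0}\rho(1/t,\lambda)\le N\langle v(t),y\rangle^2+CN^{-2/5}\log^6N.\tag{8}$$

*Proof.* **Localization.** Choose $j$ with $|x_j-a(t)|\le N^{-1/2}$. Lemma 8 and (5) give
$$\log\frac{S_{ii}}{S_{jj}}=2N\big(\Phi_{t/N}(x_i)-\Phi_{t/N}(x_j)\big)+O\big(\sqrt N\log N+N^{3/5}|x_i-x_j|\big).$$
If $|x_i-a(t)|\ge r_N$, the first term is at most $-cN(x_i-a(t))^2$ and dominates the error. Hence $S_{ii}\le e^{-\sqrt N}$ for such $i$.

Lemma 9, centered at $x_j$, now gives $\kappa\le CN^{-1/5}r_N^2$, which is the first bound. The second follows from $(1-\kappa)v_i^2\le S_{ii}$.

The top eigenvalue of $S$ is separated from the others by at least $1/2$, and $\|\partial_tS\|\le N$. So $v$ can be chosen smooth, with $\|\partial_tv\|\le2N$ and $\|\partial_tQ\|\le CN$.

**The target.** Extend $f^*$ to a compactly supported Lipschitz function on $\mathbb R$. Let $\Omega=N^{2/3}$, and convolve $f^*$ with $\Omega\varphi(\Omega\,\cdot)$, where $\varphi$ is a real Schwartz function of integral one with Fourier support in $[-1,1]$. The result $g$ satisfies
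$$\|g-f^*\|_\infty\le C/\Omega,\qquad\int|g(x+is)|^2dx\le Ce^{2\Omega|s|}.$$
By (2), $\|g\|_t^2\le C\sqrt t\,e^{\Omega^2/(4t)}\le e^N$. Lemma 15 gives $\lambda_{\min}(G)\le e^{-3N}$. Since $S^2\preceq S$ and $g(X)^TPg(X)\le\|g\|_t^2$,
$$\|Sg(X)\|^2\le\frac{\|g\|_t^2}{\operatorname{Tr}P}\le\lambda_{\min}(G)\|g\|_t^2\le e^{-2N}.$$
Also $\|f^*(X)-g(X)\|\le CN^{-1/6}$. This gives the third bound, and
$$\|Qf^*(X)\|\le C\kappa+e^{-N}.$$

**The noise.** If $(u_k)$ is an orthonormal eigenbasis of $Q(t)$, then $\|Q\mathbf e\|\le\kappa\max_k|\langle u_k,\mathbf e\rangle|$. By a union bound, w.h.p. this maximum is at most $\log N$ for every $t$ in a net of mesh $N^{-3}$. Between net points, $Q\mathbf e$ changes by at most $CN^{-2}\|\mathbf e\|$. So w.h.p.
$$\sup_t\|Q(t)y\|\le CN^{-7/10}\log^3N.$$
Since $\|Sy\|^2\le\langle v,y\rangle^2+\|Qy\|^2$, (4) gives (8). ∎

**Proof of Theorem 2.** Let $\nu=\lfloor N^{1/25}\rfloor$. Since $\nu r_N=o(N^{-1/5})$, we can choose $t_1<\dots<t_{2\nu}$ in $[T/2,T]$ with $|a(t_{k+1})-a(t_k)|=2r_N$. Put $I_j=[t_{2j-1},t_{2j}]$, and
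$$Z(t)=\langle v(t),y\rangle,\qquad\tilde Z(t)=\langle\tilde v(t),y\rangle.$$
W.h.p. $\|y\|\le C\sqrt N$, and then $\sup_t|Z-\tilde Z|\le e^{-\sqrt N/4}$.

Condition on the inputs. Each $\tilde Z(t)$ is Gaussian with mean $o(1)$ and variance $\epsilon^2$. The $2\nu$ variables $\tilde Z(t_k)$ involve disjoint sets of labels, so they are independent. For the same reason, the restrictions of $\tilde Z$ to $I_1,\dots,I_\nu$ are independent.

*(a)* The events $\{\tilde Z(t_{2j-1})>\epsilon,\ \tilde Z(t_{2j})<-\epsilon\}$ are independent, and each has probability at least $c$. So w.h.p. one of them occurs. Then $Z$ has a zero in $I_j$, and (8) at this zero gives the first claim.

The function $Z$ is $CN^{3/2}$-Lipschitz, and the equally spaced grid has mesh $O(N^{-11/5})$ in $t$. At the grid point nearest to the zero, $NZ^2\le CN^{-2/5}$. This gives the second claim.

*(b)* We may assume $M\le\sqrt N\log N$. Put $n=\lfloor M/\nu\rfloor$ and $\theta=(M\sqrt N)^{-1/2}$, so that
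$$N\theta^2\to0,\qquad\nu n\theta\to\infty,\qquad n\theta\log n\to0.$$
On $I_j$, the continuous function $t\mapsto\langle v(t),v(t_{2j-1})\rangle$ goes from $1$ to $o(1)$. For $1\le k\le n$, let $s_{jk}$ be the first point where it equals $\frac12+\frac k{2n}$. The grid is $\{1/s_{jk}\}$. It depends only on the inputs and has at most $M$ points.

For $k\ne l$,
$$\|v(s_{jk})-v(s_{jl})\|\ge\frac{|k-l|}{2n},\qquad\|v(s_{jk})+v(s_{jl})\|\ge1.$$
The sine of the angle between two unit vectors is half the product of these two norms. The sine of the angle between $\tilde v(s_{jk})$ and $\tilde v(s_{jl})$ is therefore at least $|k-l|/(5n)$. So the joint density of $\tilde Z(s_{jk})$ and $\tilde Z(s_{jl})$ is at most $Cn/|k-l|$.

The events $A_{jk}=\{|\tilde Z(s_{jk})|\le\epsilon\theta\}$ thus satisfy
$$\mathbb P(A_{jk})\ge\frac\theta2,\qquad\mathbb P(A_{jk}\cap A_{jl})\le\frac{C\theta^2n}{|k-l|}.$$
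By Bonferroni's inequality,
$$\mathbb P\Big(\bigcup_kA_{jk}\Big)\ge\frac{n\theta}2-Cn^2\theta^2\log n\ge\frac{n\theta}4.$$
These unions are independent over $j$. So some $A_{jk}$ occurs with probability at least $1-e^{-\nu n\theta/4}\to1$. At that grid point, the right side of (8) is $o(1)$. ∎

**Proof of Corollary 3.** Letting $\ell_2,\dots,\ell_d\to\infty$ at fixed $\lambda>0$ gives the KARE of the one-dimensional kernel in the first coordinate. Given the first coordinates, the labels follow the model of Section 2 with target $\mathbb E[f^*\mid x^{(1)}]$, plus additional noise terms that are independent, centered and bounded.

The proof of Theorem 2(a) needs two changes. The union bound in Proposition 10 now uses Hoeffding's inequality. The additional noise contributes a term of bounded variance to $\tilde Z(t_k)$, independent of the Gaussian term, so each event $\pm\tilde Z(t_k)>\epsilon$ still has probability at least $c$. ∎

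### A.4 Risk of the Selected Predictor

By (1) and Theorem 2, the predictors in Theorem 4 have training error tending to zero in probability. Part (b) of that theorem therefore follows from Lemma 11, and part (a) from Lemma 12.

**Lemma 11.** *Under Assumption A, for $\beta<1$ there is $c>0$ such that the following holds w.h.p. For every $t\le N^\beta$ and every $g\in\mathcal V_t$ with $\hat R(g)\le c$, the set $\{x\in[0,1]:|g(x)|>e^{cN}\}$ has Lebesgue measure at least $c$.*

*Proof.* The arcsine law on $[0,1]$ has constant potential $\log4$ there. By Fubini's theorem, $U$ has mean $\log4$ under this law. Since $U$ is not constant, $U(a)=\log4+10\gamma$ for some $\gamma>0$. Fix $r>1$ with $(r+1)/(r-1)\le e^\gamma$.

Suppose that $E=\{x\in[0,1]:|g(x)|\le e^{\gamma N}\}$ has measure $|E|\ge e^{-\gamma}$. We show that $\hat R(g)$ is then bounded below.

**Growth of $g$.** Let $c_1,\dots,c_N$ be the extremal points in $[0,1]$ of the Chebyshev polynomial $T_{N-1}(2x-1)$. The sum $\sum_k\prod_{j\ne k}|c_k-c_j|^{-1}$ equals its leading coefficient, which is at most $4^N$. Choose $\xi_k\in E$ with $|E\cap[0,\xi_k]|=c_k|E|$. Then $|\xi_k-\xi_j|\ge e^{-\gamma}|c_k-c_j|$.

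Let $\xi^{k,z}$ be $\xi$ with $\xi_k$ replaced by $z$. By Cramer's rule and (3),
$$g(z)=\sum_kg(\xi_k)\,\frac{J(\xi^{k,z},X)}{J(\xi,X)}\prod_{j\ne k}\frac{z-\xi_j}{\xi_k-\xi_j}.$$
By the definition of $J$, the ratio has modulus at most $e^{t(1+|z|^2)}$. As $t=o(N)$, on the circle $|z|=r$ we obtain
$$\frac{|g(z)|}{\prod_i|z-x_i|}\le4^Ne^{4\gamma N}.\tag{9}$$

**Directions that $g$ cannot fit.** Fix an interval $I\ni a$ on which $U\ge U(a)-\gamma$. By (5), $|w_i|\ge4^Ne^{8\gamma N}$ for $x_i\in I$. Let $n=\lceil\delta N\rceil$ for a small constant $\delta$, and let $A$ be the set of $n$ inputs in $I$ given by Lemma 16. If $\delta$ is small enough, Lagrange interpolation on $A$ shows that every polynomial $q$ of degree less than $n$ satisfies
$$\max_{|z|=r}|q|\le\Big(\frac{8e(r+1)}{|I|}\Big)^n\max_A|q|\le e^{\gamma N}\max_A|q|.$$
Put $v_q=(w_iq(x_i))_i$, so that $\|v_q\|\ge4^Ne^{8\gamma N}\max_A|q|$. By the residue theorem and (9),
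$$|\langle v_q,g(X)\rangle|=\left|\frac1{2\pi}\oint_{|z|=r}\frac{q(z)g(z)}{\prod_i(z-x_i)}\,dz\right|\le re^{-3\gamma N}\|v_q\|.$$
The vectors $v_q$ form a space of dimension $n$ that depends only on the inputs. Let $\Pi$ be the orthogonal projection onto it. We have shown that $\|\Pi g(X)\|\le re^{-3\gamma N}$. W.h.p., $\|\Pi y\|^2\ge\epsilon^2n/2$, and this event does not involve $t$ or $g$. Hence $\hat R(g)\ge\delta\epsilon^2/3$. ∎

**Lemma 12.** *If $f^*\not\equiv0$, there is $c>0$ such that the following holds w.h.p. For every $t>0$ and every $g\in\mathcal V_t$ with $\hat R(g)\le c$, we have $\|g-f^*\|_{L^2[0,1]}\ge c$.*

*Proof.* Write $g=\sum_i\alpha_iK(\cdot,x_i)$ and $\eta=\|g-f^*\|_{L^2[0,1]}$. Suppose that $\hat R(g)$ and $\eta$ are both below a small constant. We derive a constant lower bound on $\eta$.

**Narrow kernels.** Fix an interval $I$ with $\int_If^*\ne0$. The kernel
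$$g\Big(\frac{x+x'}2\Big)e^{-t(x-x')^2/4}=\sum_i\alpha_i\,e^{-t(x-x_i)^2/2}\,e^{-t(x'-x_i)^2/2}$$
defines a symmetric operator of rank at most $N$ on $L^2(I)$. Its squared trace is at most $N$ times its squared Hilbert–Schmidt norm, so
$$\Big(\int_Ig\Big)^2\le N\sqrt{\frac{2\pi}t}\int_Ig^2.$$
For small $\eta$ this forces $t\le CN^2$.

**A small function with many large values.** Let $r=b/N$, with $b>0$ a small constant. W.h.p. at least $0.9N$ inputs have no other input within $2r$. Indeed, the expected number of exceptions is at most $CbN$, and moving one input changes their number by at most five, so McDiarmid's inequality applies. Also, w.h.p. $|e_i|\ge1/2$ for at least $0.6N$ indices.

Discard the $O(\sqrt N)$ inputs within $2N^{-1/2}$ of an endpoint. Each interval of length $N^{-1/2}$ contains at most $C\sqrt N$ inputs. Averaging over $\theta\in[0,N^{-1/2}]$, we therefore find a $\theta$ with
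$$\sum_i(g-f^*)^2(x_i+\theta)\le CN\eta^2.$$
Let $h=g-g(\cdot+\theta)$. Then $\|h\|_{L^2[0,1-\theta]}\le2\eta+o(1)$, and
$$h(x_i)=\epsilon e_i+\big(g(x_i)-y_i\big)-(g-f^*)(x_i+\theta)+O(\theta).$$
By Markov's inequality, there is a set $A$ of at least $N/3$ indices with $|h(x_i)|\ge\epsilon/4$, whose intervals $[x_i-r,x_i+r]$ are disjoint and lie in $[0,1-\theta]$.

**These values force a large norm.** The function $F(z)=e^{tz^2}h(z)$ is a nonzero real combination of at most $2N$ exponentials with real exponents. Consider a line $\operatorname{Im}z=s$ that contains no zero of $F$. For all but at most one $\phi\in[0,\pi)$, the function $x\mapsto\operatorname{Im}(e^{-i\phi}F(x+is))$ is a nonzero combination of the same kind. It therefore has fewer than $2N$ real zeros. Integrating over $\phi$ shows that $\arg F$ has total variation at most $2\pi N$ along the line.

By the Cauchy–Riemann equations,
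$$W(x):=\int_0^r\big|\partial_s\log|F(x+is)|\big|\,ds\qquad\text{satisfies}\qquad\int_{\mathbb R}W\le2\pi Nr.$$
For almost every $x$ and all $|s|\le r$,
$$\log|h(x+is)|\le\log|h(x)|+tr^2+W(x).$$
Apply the sub-mean-value inequality for $\log|h|$ on the disc of radius $r$ about each $x_i$, $i\in A$. The real part of a uniform point of such a disc has density at most $1/r$. Averaging over $A$ and using Jensen's inequality gives
$$\log\frac\epsilon4\le\frac12\log\frac{\|h\|_{L^2[0,1-\theta]}^2}{|A|r}+tr^2+\frac{2\pi N}{|A|}.$$
Here $|A|r\ge b/3$, $tr^2\le C$ and $N/|A|\le3$. So $\|h\|_{L^2[0,1-\theta]}$, and hence $\eta$, is bounded below by a constant. ∎

### A.5 The Bound for Every Kernel

Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $G/N$, and put $\omega_i=1/(\mu_i+\lambda)$. Let $z_i$ be the coordinates of $y/\epsilon$ in a corresponding orthonormal eigenbasis. Then
$$\rho=\epsilon^2N\,\frac{\sum_i\omega_i^2z_i^2}{(\sum_i\omega_i)^2}.$$

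**Lemma 13.** *In the setting of Theorem 5, let $\delta\ge N^{-1/3}$. Outside an event of probability at most $\sqrt{2/(\pi\delta N)}+CN^{-2/3}$, with $C$ absolute, we have for all $\lambda>0$ and $k\le N$*
$$\rho\ge\frac{\epsilon^2N}{k+\delta N+3N^{11/12}}\left(\frac{\sum_{i\le k}\omega_i}{\sum_{i\le N}\omega_i}\right)^2.$$

*Proof.* Define
$$b_1=\frac1{\delta N},\qquad b_i=N^{-2/3}\quad(2\le i\le N^{1/4}),\qquad b_i=1-N^{-1/12}\quad(i>N^{1/4}).$$
Consider the event that $\sum_{i\le k}z_i^2\ge\sum_{i\le k}b_i$ for all $k$. Given $(G,\mathbf f)$, the left side stochastically dominates $\chi_k^2$. Recall that $\mathbb P(\chi_k^2\le sk)\le(se^{1-s})^{k/2}$ for $s<1$. The probability of a violation at $k$ is thus at most

- $\sqrt{2/(\pi\delta N)}$ for $k=1$;
- $(eN^{-2/3})^{k/2}$ for $2\le k\le N^{1/4}$;
- $\exp(-kN^{-1/6}/4)$ for $k>N^{1/4}$.

These sum to at most the stated probability.

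The weights $\omega_i^2$ are nonincreasing. On our event, summation by parts gives $\sum\omega_i^2z_i^2\ge\sum\omega_i^2b_i$ for every $\lambda$. By the Cauchy–Schwarz inequality, the last sum is at least $(\sum_{i\le k}\omega_i)^2/\sum_{i\le k}b_i^{-1}$. Finally, $\sum_{i\le k}b_i^{-1}\le k+\delta N+3N^{11/12}$. ∎

**Proof of Theorem 5.** For the upper bound, take $k=N$ and $\delta=(1-u)/u-4N^{-1/12}$ in Lemma 13.

For the lower bound, let $\mathbf f=0$ and let $G$ be a projection of rank $N-1$. The weights are proportional to $(1,s,\dots,s)$, where $s$ ranges over $(0,1)$ as $\lambda$ varies. Put $Y=\sum_{i\ge2}z_i^2$. If $s=(N-1)z_1^2/Y$ lies in $(0,1)$, this value gives
$$\rho=\frac{\epsilon^2N}{z_1^{-2}+(N-1)^2/Y}.$$
W.h.p. $|(N-1)^2/Y-N|\le N^{2/3}$, independently of $z_1$. In that case the inequality $z_1^{-2}\ge N(1-u)/u+N^{2/3}$ implies both $s<1$ and $\rho\le u\epsilon^2$. It holds with probability $(1+o(1))\sqrt{2u/(\pi(1-u)N)}$. ∎

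### A.6 Consistency Below the Threshold

**Lemma 14.** *For the RBF Gram matrix and any integer $b\ge2t$, almost surely $\mu_{i+b}\ge4\mu_i$ for all $i\le N-b$.*

*Proof.* Let $u_i=x_i-\frac12$ and $\Lambda=\operatorname{diag}(u_i)$. Almost surely $\Lambda$ is invertible, and $\|\Lambda\|\le\frac12$. For any vector $v$,
$$v^TGv=\sum_{k\ge0}\frac{(2t)^k}{k!}\,c_k(v)^2,\qquad c_k(v)=\sum_iv_ie^{-tu_i^2}u_i^k.$$
We have $c_k(\Lambda v)=c_{k+1}(v)$. So if $c_0(v)=\dots=c_{b-1}(v)=0$, then
$$(\Lambda v)^TG(\Lambda v)=\sum_{k\ge b}\frac k{2t}\,\frac{(2t)^k}{k!}\,c_k(v)^2\ge v^TGv.$$
Impose these $b$ constraints on the span of the eigenvectors of index at least $i$. The image of the resulting space under $\Lambda$ has dimension at least $N-i-b+1$. On this image the Rayleigh quotient of $G/N$ is at least $4\mu_i$. The Courant–Fischer theorem gives the claim. ∎

**Proof of Theorem 6.** We may assume $\beta\ge2/3$. Let $(1/t,\lambda)$ be the selected pair.

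**Step 1: the selected value is at most $\epsilon^2+o_P(1)$.** Consider $\ell_0$ with the ridge $\lambda_0=N^{-1/2}$ in case (i), or $\lambda_0=\max(N^{-1/2},\lambda_N)$ in case (ii). Then $\operatorname{Tr}H\le1/\lambda_0\le\sqrt N$. The training error is at most $\hat R(g)+\lambda_0\|g\|^2_{1/\ell_0}$ for every $g\in\mathcal H_{1/\ell_0}$, and this space is dense in $C[0,1]$. By (1),
$$\hat R(\hat f)\le\rho(1/t,\lambda)\le\epsilon^2+o_P(1).\tag{10}$$

**Step 2: $\hat f$ is uniformly within $o(1)$ of a polynomial of degree $o(N)$.** W.h.p.,
$$\|\hat f\|_t^2\le\frac{\|y\|^2}{N\lambda}\le\frac C\lambda.$$
In case (ii), apply Lemma 15 with $n'=\lceil e^2N^\beta+2\log(1/\lambda_N)\rceil=o(N)$. The squared error is at most $Ce^{-n'}/\lambda_N\le C\lambda_N\to0$.

In case (i) we first need a lower bound on $\lambda$. Apply Lemma 13 to every lengthscale in the grid, with $\delta=\max(M/\sqrt N,N^{-1/3})$. Both $\delta$ and the total failure probability tend to zero.

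Let $D$ be the number of $\mu_i$ above $\lambda$, and let $b=\lceil2N^\beta\rceil$. By Lemma 14, $\omega_{i+b}\le\omega_i/2$ whenever $i>N-D$. With $k=\min(N,\ N-D+b\lceil\log_2N\rceil)$, it follows that $\sum_{i>k}\omega_i\le N^{-1}\sum_i\omega_i$. Lemma 13 now gives
$$\rho(1/t,\lambda)\ge\frac{(1-o(1))\,\epsilon^2}{1-D/N+o(1)}.$$
By (10), $D=o_P(N)$. Choose a deterministic $n=o(N)$ with $n\ge N^\beta$ and $D<n$ w.h.p.

Let $A$ be the set of $n$ inputs given by Lemma 16 with $I=[0,1]$, and let $G_A$ be its Gram matrix. The $n$-th largest eigenvalue of $G/N$ is at most $\lambda$. By interlacing, $1/\lambda\le N\operatorname{Tr}G_A^{-1}$.

The entry $(G_A^{-1})_{kk}$ is the least squared norm of a function that equals $1$ at $x_k$ and vanishes on the rest of $A$. One such function is
$$e^{-t(z-x_k)^2}\prod_{j\in A,\ j\ne k}\frac{z-x_j}{x_k-x_j}.$$
By (2), Lemma 16 and $n\ge t$, its squared norm is at most
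$$(8e)^{2n}\,\frac{2t}\pi\int_{\mathbb C}(1+|z|)^{2n}e^{-2t|z|^2}dA\le\Big(\frac{C_1n}t\Big)^n,\qquad C_1=256e^2.$$
Thus $\|\hat f\|_t^2\le CN^2(C_1n/t)^n$. Apply Lemma 15 with $n'=\lceil e^2C_1\rceil n=o(N)$. Since $(et/n')^{n'}\le(t/(eC_1n))^n$, the squared error is at most $CN^2e^{-n}\to0$.

**Step 3: generalization.** Let $q$ be the approximating polynomial, of degree less than $n'$. By (10), $\hat R(q)\le\epsilon^2+o_P(1)$. The vector $\mathbf d=(q-f^*)(X)$ lies in a space of dimension at most $n'+1$ that depends only on the inputs. If $\Pi$ projects onto this space, then $\|\Pi\mathbf e\|^2=o_P(N)$, and
$$N\hat R(q)\ge\|\mathbf d\|^2-2\epsilon\|\mathbf d\|\,\|\Pi\mathbf e\|+\epsilon^2\|\mathbf e\|^2.$$
Hence $\|\mathbf d\|^2=o_P(N)$.

Choose a polynomial $q_0$ of degree less than $n'$ with $\|q_0-f^*\|_\infty=o(1)$. For fixed $\eta>0$, the set $\{|q-q_0|>\eta\}$ has empirical measure $o_P(1)$. It is a union of at most $n'+1$ intervals, and such unions form a class of VC dimension $o(N)$. By the Vapnik–Chervonenkis inequality, its $\sigma$-measure is also $o_P(1)$. ∎

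### A.7 Technical Lemmas

#### Polynomial approximation

**Lemma 15.** *For $g\in\mathcal H_t$ and $n\ge1$, there is a polynomial $q$ of degree less than $n$ with*
$$\sup_{[0,1]}|g-q|^2\le(et/n)^n\|g\|_t^2.$$
*Consequently, $\lambda_{\min}(G)\le N\big(et/(N-1)\big)^{N-1}$.*

*Proof.* The reproducing property gives
$$|g^{(n)}(x)|^2\le\frac{(2n)!\,t^n}{n!}\|g\|_t^2\le(4t)^nn!\,\|g\|_t^2.$$
The Taylor polynomial at $1/2$ therefore has squared error at most $t^n\|g\|_t^2/n!$, which gives the first claim.

For the second, take a unit vector $v$ orthogonal to $q(X)$ for all $q$ of degree less than $N-1$. With $g=\sum_iv_iK(\cdot,x_i)$,
$$v^TGv=\|g\|_t^2=\langle v,g(X)\rangle\le\sqrt N\Big(\frac{et}{N-1}\Big)^{(N-1)/2}\|g\|_t.$$
Dividing by $\|g\|_t$ and squaring gives the bound. ∎

#### Well-separated inputs

**Lemma 16.** *For an interval $I\subset[0,1]$ there is $\delta_I>0$ with the following property. If $N^{2/3}\le n\le\delta_IN$, then w.h.p. there is a set $A$ of $n$ inputs in $I$ such that*
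$$\sum_{k\in A}\ \prod_{j\in A,\ j\ne k}|x_k-x_j|^{-1}\le(8e/|I|)^n.$$

*Proof.* Split $I$ into $4n$ equal cells. For small $\delta_I$, each cell is empty with probability at most $1/4$. By McDiarmid's inequality, at least $2n$ cells are occupied with probability at least $1-e^{-2n^2/N}$. Take one input from every second occupied cell. This gives $n$ inputs with consecutive gaps at least $|I|/(4n)$. The sum is then at most
$$\Big(\frac{4n}{|I|}\Big)^{n-1}\sum_{k=1}^n\frac1{(k-1)!\,(n-k)!}=\frac{(8n/|I|)^{n-1}}{(n-1)!}\le\Big(\frac{8e}{|I|}\Big)^n.\qquad∎$$

#### Proof of Proposition 1

**Linear densities.** Let $p(x)=1+b(2x-1)$. By reflection we may assume $0<b<1$. Then
$$U'(x)=2b-p(x)\log\frac x{1-x}.$$
This is positive on $(0,\frac12]$. On $[\frac12,1)$ it has negative derivative and tends to $-\infty$. So $U$ has a unique, nondegenerate, interior maximum. At $m=\frac12+\frac b6$, convexity gives $\log\frac{1+b/3}{1-b/3}\le b\log2$. Hence $U'(m)\ge b(2-\frac43\log2)>0$, and $a\ne m$.

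**Openness.** The map $p\mapsto U$ is continuous from $C^2[0,1]$ to $C[0,1]$, and to $C^2(I)$ for each compact interval $I\subset(0,1)$. The mean is also continuous in $p$. So Assumption A is an open condition.

**Density.** For a positive $C^2$ density, $U'(x)=-p(x)\log\frac x{1-x}+O(1)$. All maximizers of $U$ therefore lie in the interior of a compact interval $I\subset(0,1)$. Take a smooth nonzero bump $\varphi\ge0$ supported strictly between $0$ and $I$.

For small $\theta$, the function $p+\theta\varphi''$ is a positive density with the same mean, and the maximizers of its potential are interior to $I$. On $I$ this potential is $U+\theta W$, where
$$W(x)=\int\frac{\varphi(s)}{(x-s)^2}\,ds,\qquad W'<0.$$
We check the three conditions for almost every small $\theta$.

- The convex function $\theta\mapsto\max_I(U+\theta W)$ is differentiable almost everywhere. At such a $\theta$, all maximizers have the same value of $W$, so the maximizer is unique.
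- Critical points solve $\theta=-U'(x)/W'(x)$. By Sard's theorem for this $C^1$ function of one variable, they are nondegenerate for almost every $\theta$.
- The point $m$ is critical for at most one $\theta$.

So Assumption A holds for arbitrarily small $\theta$. ∎
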